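# The oracle complexity of scaled proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal Newton-type methods are meant for a nonsmooth function whose proximal mapping is cheap, but each step requires that mapping in the metric of a Hessian approximation $H$. We determine, for each known $H$ and up to one logarithmic factor, how many unscaled proximal mappings this takes per digit of accuracy. The answer is a number $\nu(H)$: discard some eigenvalues of $H$, add the number discarded to the square root of the condition number of the rest, and minimize. A center-of-gravity method attains this cost. Once $\nu$ exceeds an absolute constant, no deterministic method improves on it by more than a factor $O(\log\nu)$. The bounds match up to constants when enough eigenvalues lie near one end of the spectrum, as they do for power-law spectra.

## 1. Introduction

A proximal Newton-type method minimizes $g+h$, with $g$ smooth and convex and $h$ closed and convex, by replacing $g$ near the current point $x$ with a quadratic model whose Hessian is $H\succ0$. The minimizer of the model is the *scaled proximal point*

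$$
\operatorname{prox}_h^H(z):=\arg\min_{y\in\mathbf R^n}\ h(y)+\tfrac12\|y-z\|_H^2 \tag{1.1}
$$

at $z=x-H^{-1}\nabla g(x)$. Lee, Sun, and Saunders [11] analyze these methods under the assumption that the unscaled mapping $\operatorname{prox}_{th}:=\operatorname{prox}^I_{th}$ is easy to evaluate. They identify the expense of (1.1) as the chief drawback. We ask how large this expense must be: *if $H$ is known explicitly, how many evaluations of $\operatorname{prox}_{th}$ does one evaluation of $\operatorname{prox}_h^H$ take?*

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$, and let $\kappa=\lambda_1/\lambda_n$. The answer is governed by

$$
\nu(H):=\min_{1\le i\le i'\le n}\Big\{(i-1)+(n-i')+\sqrt{\lambda_i/\lambda_{i'}}\Big\}. \tag{1.2}
$$

We always have $\nu\le\min\{n,\sqrt\kappa\}$, and $\nu$ can be much smaller than both. If $\lambda_i=i^{-2}$, then $\sqrt\kappa=n$ while $\nu$ is of order $\sqrt n$.

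Section 2 defines the oracle model and the method. Section 3 proves the upper and lower bounds. Section 4 applies them to common Hessian approximations and to the proximal Newton method as a whole.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_H^2=x^THx$. In complexity bounds, $c$ and $C$ are positive absolute constants. A *call* is one evaluation of $\operatorname{prox}_{th}$. We write $N(H,\epsilon)$ for the number of calls needed to solve (1.1) to relative accuracy $\epsilon$ (Definition 2.1).

### 1.1. Methods for the subproblem

Accelerated proximal gradient methods [16] and Douglas–Rachford splitting [7] need $O(\sqrt\kappa)$ calls per digit. The center-of-gravity method [12, 17] needs $O(n)$ cuts per digit.

If $H$ is diagonal plus or minus a matrix of rank $r$, Becker, Fadili, and Ochs [2, 3] reduce (1.1) to an equation in $r$ unknowns. They solve it by bisection when $r=1$, and otherwise by a semismooth Newton method; see also [10, 13]. Friedlander and Goh [6] use an interior method that requires an explicit description of $h$.

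For linear systems, it is classical that conjugate gradients pay for outlying eigenvalues additively [1]. That argument uses polynomials in the matrix and does not apply to a general $h$. Running a first-order method inside a cutting-plane method for the outliers would multiply the two costs that (1.2) adds.

Our method localizes the solution by intersecting balls, as do Bubeck, Lee, and Singh [5]. Bubeck and Lee [4] combine such sets with cutting-plane centers. We borrow the use of Šidák's inequality to bound a Gaussian measure from discrepancy theory [8].

### 1.2. Lower bounds

Lower bounds with proximal oracles are known when there are several unknown functions [20], or when a matrix is accessible only through products [18]. In those constructions the dimension grows with the number of calls. Here the matrix is prescribed and fully known, and its dimension stays fixed as $\epsilon\to0$.

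We build on the resisting oracles of Nemirovski and Yudin [15], which reveal one affine piece per call and restart at smaller scales; see also [9]. A proximal mapping with a long step can expose all the pieces at once. The new device that prevents this is Lemma 3.4.

Our main results, with $\nu=\nu(H)$, are:

1. For every $H$ and $\epsilon\in(0,1)$, we have $N(H,\epsilon)\le C\nu\log(2\kappa/\epsilon)$.
2. If $\nu\ge47$ and $\epsilon\le10^{-4}$, then $N(H,\epsilon)\ge c\,(\nu/\log\nu)\log(1/\epsilon)$.
3. If, in addition, at least $\nu\log\nu$ eigenvalues are within a factor 2 of $\lambda_n$, then $N(H,\epsilon)\ge c\,\nu\log(1/\epsilon)$. The same holds with $\lambda_1$ in place of $\lambda_n$.

Thus for $\epsilon\le\min\{1/\kappa,10^{-4}\}$, the bounds differ by $O(\log\nu)$ in the second case and by a constant in the third. We count calls only. The method computes centroids of log-concave measures, and we do not claim that its arithmetic cost is practical.

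## 2. Scaled proximal mappings from unscaled ones

### 2.1. The oracle model

**Definition 2.1.** An algorithm is given $H$, points $z$ and $x_0$, and a number $R>0$. The function $h$ is closed, proper, convex, and unknown, and $x^\star=\operatorname{prox}_h^H(z)$ satisfies $\|x_0-x^\star\|_H\le R$. In a call, the algorithm chooses any $v\in\mathbf R^n$ and $t>0$, and receives $x=\operatorname{prox}_{th}(v)$ and $h(x)$. We let $N(H,\epsilon)$ be the least number of calls with which some deterministic algorithm always finds $\hat x$ satisfying $\|\hat x-x^\star\|_H\le\epsilon R$.

We use the following change of variables several times. Given a point $\bar x$, a number $\tau>0$, and an affine function $\Lambda$ with $\nabla\Lambda=H(z-\bar x)$, let

$$
\tilde h(x)=\tau^{-2}(h-\Lambda)(\bar x+\tau x). \tag{2.1}
$$

Completing the square gives

$$
\operatorname{prox}_h^H(z)=\bar x+\tau\operatorname{prox}_{\tilde h}^H(0),\qquad
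\operatorname{prox}_{th}(v)=\bar x+\tau\operatorname{prox}_{t\tilde h}\Big(\frac{v-\bar x-t\nabla\Lambda}{\tau}\Big).
$$

Hence calls and solutions for $h$ correspond one to one with those for $\tilde h$.

**Lemma 2.2.**

1. *$N(H,\epsilon)$ is unchanged if we fix $z=x_0=0$ and any value of $R$. It is also unchanged by positive scaling or orthogonal conjugation of $H$.*
2. *$N(H^{-1},\epsilon)=N(H,\epsilon)$.*
3. *If $H'$ is the restriction of $H$ to an invariant subspace, then $N(H',\epsilon)\le N(H,\epsilon)$.*

The proof is in Appendix A.

### 2.2. Cuts from composite gradient steps

One call evaluates the composite gradient step of (1.1),

$$
G=\tfrac1t\big(x-\operatorname{prox}_{th}(x-tH(x-z))\big).
$$

It carries information about $x^\star$ even when $t$ is far too long for a proximal gradient method. We work in the coordinates $\xi=H^{1/2}x$ and define

$$
a(\xi):=H^{-1/2}(I+tH)G,\qquad A:=tH+2I+(tH)^{-1}.
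$$

**Lemma 2.3.** *For every $t>0$ and every $\xi$,*

$$
a(\xi)^T(\xi-\xi^\star)\ \ge\ \|\xi-\xi^\star\|^2+\|a(\xi)\|_{A^{-1}}^2. \tag{2.2}
$$

*Proof.* We have $G-H(x-z)\in\partial h(x-tG)$ and $-H(x^\star-z)\in\partial h(x^\star)$. With $e=x-x^\star$, monotonicity of $\partial h$ gives $(e-tG)^T(G-He)\ge0$. This rearranges to

$$
e^T(I+tH)G\ge\|e\|_H^2+t\|G\|^2,
$$

which is (2.2) because $A^{-1}=tH(I+tH)^{-2}$. ∎

### 2.3. A center-of-gravity method

Fix $i\le i'$ and set

$$
t=(\lambda_i\lambda_{i'})^{-1/2},\qquad d=(i-1)+(n-i'),\qquad Q=4\sqrt{\lambda_i/\lambda_{i'}}.
$$

Let $E_2$ be spanned by orthonormal eigenvectors for $\lambda_i,\dots,\lambda_{i'}$. Its orthogonal complement $E_1$ has dimension $d$ and contains the outliers. Let $\Pi_1,\Pi_2$ be the orthogonal projections. Both subspaces are invariant under $A$, and

$$
4I\preceq A\preceq4\kappa I,\qquad A|_{E_2}\preceq QI.
$$

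The method records the initial information, and each call $a_j=a(\xi_j)$, as functions

$$
\psi_0(\xi)=4R^2-\|\xi-\xi_0\|^2,\qquad
\psi_j(\xi)=a_j^T(\xi_j-\xi)-\|\xi_j-\xi\|^2-\tfrac12\|a_j\|_{A^{-1}}^2 .
$$

Let $\psi$ be the minimum of the recorded functions, and define

$$
\hat\xi=\arg\max\psi,\qquad r=\sqrt{\psi(\hat\xi)},\qquad K=\{\psi\ge0\},\qquad\Omega=\Pi_1K.
$$

By (2.2), $\xi^\star\in K$. Since $\psi+\|\cdot\|^2$ is concave, $K$ is convex and

$$
\|\xi-\hat\xi\|\le r\quad\text{for all }\xi\in K. \tag{2.3}
$$

**Algorithm 1.** While $r>\epsilon R$, perform the following *round*.

1. Let $s=r/(4\sqrt Q)$. Let $\pi$ be the product of Lebesgue measure on $\Omega$ and the Gaussian measure on $E_2$ with mean $\Pi_2\hat\xi$ and covariance $s^2I$. Set $S=\mathbf R^n$.
2. Repeat $T=\lceil23(d+Q)\rceil$ times:
   - Let $\xi_j$ be the centroid of $\pi$ restricted to $S$, and compute $a_j$.
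   - If $a_j=0$, return $H^{-1/2}\xi_j$.
   - Otherwise record $\psi_j$ and intersect $S$ with $\{\xi:a_j^T(\xi_j-\xi)\ge0\}$.
3. Update $\hat\xi$, $r$, $K$, and $\Omega$.

When $r\le\epsilon R$, return $H^{-1/2}\hat\xi$.

By (2.2) and (2.3), either output has the required accuracy.

## 3. Complexity of the subproblem

Section 3.1 counts the calls made by Algorithm 1. Sections 3.2 and 3.3 construct an adversary, and section 3.4 derives the lower bounds from it.

### 3.1. The upper bound

We need three standard facts.

- **(F1)** A half-space containing the centroid of a log-concave probability density has probability at least $1/e$ [14, Lemma 5.12].
- **(F2)** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [19].
- **(F3)** If $\mu$ is the centered Gaussian measure with covariance $s^2I$ and $W=-W$, then $\mu(w+W)\ge e^{-\|w\|^2/(2s^2)}\mu(W)$. To see this, average the density at $w+y$ and $w-y$.

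We first show that $\Omega$ is not too small, and then that every round shrinks either $r$ or $\Omega$. When $d=0$, we set $\operatorname{vol}\Omega=1$.

**Lemma 3.1.** *The set $K$ contains a ball of radius $r/(4\sqrt\kappa)$.*

*Proof.* Let $\zeta=(\hat\xi+\xi^\star)/2$ and $\|w\|\le r/(4\sqrt\kappa)$. We have $\|\zeta-\xi_0\|\le3R/2$ and $r\le2R$, so $\psi_0(\zeta+w)\ge0$.

For $j\ge1$, concavity and (2.2) give

$$
\psi_j(\zeta)\ge\tfrac12r^2+\tfrac14\|a_j\|_{A^{-1}}^2\ge\tfrac12r^2+\frac{\|a_j\|^2}{16\kappa}.
$$

In particular $\|\xi_j-\zeta\|^2\le a_j^T(\xi_j-\zeta)$. Hence $\nabla\psi_j(\zeta)=2(\xi_j-\zeta)-a_j$ has norm at most $\|a_j\|$, and

$$
\psi_j(\zeta+w)\ge\psi_j(\zeta)-\|a_j\|\|w\|-\|w\|^2\ge\tfrac12r^2-(4\kappa+1)\|w\|^2\ge0.\qquad∎
$$

**Lemma 3.2.** *Let primes denote values at the end of a completed round. Then $r'\le r/2$ or $\operatorname{vol}\Omega'\le e^{-(d+Q)}\operatorname{vol}\Omega$.*

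*Proof.* By (F1), the final set $S$ satisfies $\pi(S)\le(1-1/e)^T\operatorname{vol}\Omega$. Suppose $r'>r/2$. We bound $\pi(S)$ from below.

Take any $\zeta\in(K'+\hat\xi')/2$. Then $\zeta\in K$ and $\psi'(\zeta)\ge r^2/8$. Every call $j$ of the round therefore satisfies

$$
a_j^T(\xi_j-\zeta)\ge\frac{r^2}8+\frac{\|\Pi_2a_j\|^2}{2Q}\ge\frac{r\|\Pi_2a_j\|}{2\sqrt Q}=2s\|\Pi_2a_j\|.
$$

Thus $\zeta+W\subset S$, where

$$
W=\{w\in E_2:\ |a_j^Tw|\le2s\|\Pi_2a_j\|\text{ for all calls }j\text{ of the round}\}.
$$

Each of these $T$ slabs has centered Gaussian measure at least $0.95$. By (2.3), $\|\Pi_2(\zeta-\hat\xi)\|^2/(2s^2)\le8Q$. Facts (F2) and (F3) now show that the slice of $S$ over $\Pi_1\zeta$ has Gaussian measure at least $e^{-8Q}0.95^T$.

The points $\Pi_1\zeta$ fill a subset of $\Omega$ of volume $2^{-d}\operatorname{vol}\Omega'$. Integrating over it and using $(1-1/e)/0.95<e^{-0.4}$, we obtain

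$$
\operatorname{vol}\Omega'\le2^de^{8Q-0.4T}\operatorname{vol}\Omega\le e^{-(d+Q)}\operatorname{vol}\Omega.\qquad∎
$$

**Theorem 3.3.** *For $\epsilon\in(0,1)$, Algorithm 1 makes at most*

$$
C\Big[\big(d+\sqrt{\lambda_i/\lambda_{i'}}\big)\log(2/\epsilon)+d\log\kappa\Big]
$$

*calls. In particular, $N(H,\epsilon)\le C\nu(H)\log(2\kappa/\epsilon)$.*

*Proof.* Neither $r$ nor $\Omega$ ever grows. Initially $r=2R$, so at most $\lceil\log_2(2/\epsilon)\rceil$ rounds halve $r$.

Initially $\Omega$ is a ball of radius $2R$. At the start of every round it contains a ball of radius $\epsilon R/(4\sqrt\kappa)$, by Lemma 3.1. By Lemma 3.2, the number of other rounds is at most

$$
1+\frac{d}{d+Q}\log\frac{8\sqrt\kappa}{\epsilon}.
$$

Each round makes at most $24(d+Q)$ calls. For the last claim, choose $i,i'$ to attain (1.2). ∎

The method uses one step length and no values of $h$. Its analysis uses only monotonicity of $\partial h$, so Theorem 3.3 also holds for resolvents of maximal monotone operators.

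### 3.2. Concealing affine pieces from the proximal mapping

The adversary raises its function as calls arrive. It relies on the following observation:

$$
\text{if } h'\ge h\text{ and }h'(x)=h(x)\text{ at }x=\operatorname{prox}_{th}(v),\text{ then }\operatorname{prox}_{th'}(v)=x. \tag{3.1}
$$

The next lemma lets it answer a call, with any step length, by committing to one member of a family of affine functions. The price is a tilt of the family in a new direction $b$. We will take $b$ among the directions in which $H$ is large, so that the tilt barely moves the solution of (1.1).

**Lemma 3.4.** *Let $F$ be the maximum of $\frac12\|\cdot\|^2$ and finitely many affine functions $\ell_i$. Let $(v,t)$ be a call, and let $\mathcal A$ be a nonempty compact set of affine functions. Suppose $b$ is orthogonal to $v$ and to every $\nabla\ell_i$, and*

$$
\|\nabla\ell-\nabla\ell'\|\le\|b\|,\qquad|b^T\nabla\ell|\le\tfrac12\|b\|^2\qquad\text{for all }\ell,\ell'\in\mathcal A.
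$$

*Write $F_\ell(y)=\max\{F(y),\ell(y)+b^Ty\}$. Then for some $\ell\in\mathcal A$, the point $x=\operatorname{prox}_{tF_\ell}(v)$ satisfies*

$$
\ell'(x)+2b^Tx\le F_\ell(x)\quad\text{for all }\ell'\in\mathcal A. \tag{3.2}
$$

*Moreover, $x$ lies in the span of $v$, the $\nabla\ell_i$, and $\nabla\ell+b$.*

*Proof.* The function $e(\ell)=\min_yF_\ell(y)+\|y-v\|^2/(2t)$ is upper semicontinuous. Choose $\ell$ to maximize it over $\mathcal A$.

By the optimality conditions, there are convex weights $\theta_0,\theta_i,\theta$, supported on the functions active at $x$, such that $x$ minimizes

$$
\Phi(y)=\tfrac{\theta_0}2\|y\|^2+\sum_i\theta_i\ell_i(y)+\theta\big(\ell(y)+b^Ty\big)+\tfrac1{2t}\|y-v\|^2.
$$

Thus $\Phi(y)=e(\ell)+\|y-x\|^2/(2s)$, where $1/s=\theta_0+1/t$. The equation $\nabla\Phi(x)=0$ gives the claim about the span. Its inner product with $b$ gives

$$
b^Tx=-s\theta\big(\|b\|^2+b^T\nabla\ell\big)\le-\tfrac12s\theta\|b\|^2. \tag{3.3}
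$$

Suppose $\theta>0$. A maximum dominates any convex combination, so for $\ell'\in\mathcal A$,

$$
e(\ell)\ge e(\ell')\ge\min\big(\Phi+\theta(\ell'-\ell)\big)
=e(\ell)+\theta(\ell'-\ell)(x)-\tfrac12s\theta^2\|\nabla\ell'-\nabla\ell\|^2.
$$

With (3.3), this yields $(\ell'-\ell)(x)\le\frac12s\theta\|b\|^2\le-b^Tx$, which implies (3.2).

Suppose $\theta=0$. Then $b^Tx=0$, and $x$ is the unique minimizer of $F+\|\cdot-v\|^2/(2t)$, with value $e(\ell)$. Since $F_{\ell'}\ge F$ and $e(\ell')\le e(\ell)$, we must have $F_{\ell'}(x)=F(x)$. This again gives (3.2). ∎

### 3.3. One epoch of the adversary

Fix an integer $k\ge1$ and set

$$
P=\lceil\log_8(40k)\rceil,\qquad D=D(k)=4kP.
$$

In this subsection $z=0$, points are written $x=(u,q)\in\mathbf R^k\times\mathbf R^D$, and

$$
H=\operatorname{diag}(H_1,H_2),\qquad H_1\text{ diagonal},\qquad\operatorname{tr}H_1=k,\qquad H_2\succeq1000k^2I. \tag{3.4}
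$$

We call vectors in $\{0\}\times\mathbf R^D$ *heavy*. We use the scales

$$
\rho_p=8^{-p},\qquad r_p=\frac{\rho_p}{4k},\qquad\eta=\rho_P^2\le\frac1{1600k^2},\qquad\gamma=\frac\eta k.
$$

An *epoch* has stages $p=0,\dots,P-1$, each containing at most $k$ calls. On receiving the $j$th call $(v_j,t_j)$ of the epoch, the adversary chooses a heavy vector $b_j$ and an affine function $\ell_j$. We write

$$
y_j=2(b_1+\dots+b_j),\qquad F_j=\max\{\tfrac12\|\cdot\|^2,\ell_1,\dots,\ell_j\},\qquad x_j=\operatorname{prox}_{t_jF_j}(v_j).
$$

**Start of stage $p$.** We have a center $c_p\in\mathbf R^k$ and an affine function $\Lambda_p(u)$, beginning with $c_0=0$ and $\Lambda_0\equiv1$. We reset a sign vector $\sigma\in\{0,\pm1\}^k$ to zero. At any time, the *candidates* are the $2k$ affine functions

$$
\phi(u)=\Lambda_p(u)+\rho_p\big(\pm(u-c_p+r_p\sigma)_i-r_p|\sigma_i|\big),\qquad i=1,\dots,k.
$$

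**Call $j$.** Let $U_j$ be the maximum of the current candidates. Choose a heavy vector $b_j$ of norm $3\rho_p$ orthogonal to

$$
v_1,\dots,v_j\qquad\text{and}\qquad\nabla\ell_i,\ b_i,\ H^{-1}b_i\quad(i<j).
$$

This imposes at most $4j-3<D$ constraints. Apply Lemma 3.4 to $F_{j-1}$, $b_j$, and the family

$$
\phi(u)+(y_{j-1}+w)^Tx,\qquad\phi\text{ a candidate},\quad w\text{ heavy},\quad\|w\|\le\eta.
$$

Its hypotheses hold because $\eta\le\rho_p$ and $b_j\perp y_{j-1}$. The lemma selects $\phi_j$ and $w_j$, and we set

$$
\ell_j(x)=\phi_j(u)+(y_{j-1}+b_j+w_j)^Tx.
$$

If $\phi_j$ belongs to a coordinate $i$ with $\sigma_i=0$, set $\sigma_i$ to the sign appearing in $\phi_j$. This leaves $\phi_j$ a candidate and lowers the opposite candidate by $2\rho_pr_p$.

**End of stage $p$.** Replace the remaining zeros of $\sigma$ by arbitrary signs, and set

$$
c_{p+1}=c_p-r_p\sigma,\qquad\Lambda_{p+1}(u)=\Lambda_p(u)-\tfrac12\rho_pr_p+r_p\sigma^TH_1(u-c_{p+1}).
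$$

By induction, $\nabla\Lambda_p=-H_1c_p$.

**End of the epoch.** Let $F$ and $y$ be the last $F_j$ and $y_j$, and define

$$
\begin{aligned}
\bar x&=(c_P,0)-H^{-1}y,\\
\Lambda(x)&=\Lambda_P(u)+y^Tx-\gamma/2,\\
E(x)&=\Lambda_P(u)+\rho_P\|u-c_P\|_\infty+y^Tx+\eta\|q\|.
\end{aligned}
$$

The next lemma shows that $F$ can still be raised near $\bar x$ without changing any answer.

**Lemma 3.5.** *At the end of an epoch:*

- **(a)** *$E(x_j)\le F_j(x_j)$, and $\ell_i(x_j)\le F_j(x_j)$ for all $i>j$.*
- **(b)** *$E(x)$ and all $\ell_j(x)$ are at most $1+9\sqrt k\|x\|$ for every $x$.*
- **(c)** *$\nabla\Lambda=-H\bar x$, $\ \|\bar x\|\le0.3$, and $\|\bar x\|_H\le0.345/\sqrt k$.*
- **(d)** *$F(\bar x)\le\Lambda(\bar x)-\gamma/2$.*
- **(e)** *$E(x)\ge\Lambda(x)+\gamma/4+\eta\|x-\bar x\|$ for every $x$.*

*Proof.* Let $V_p(u)=\Lambda_p(u)+\rho_p\|u-c_p\|_\infty$ and $\delta_p(u)=\|u-c_{p+1}\|_\infty$. Since $r_p\operatorname{tr}H_1=\rho_p/4$,

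$$
\big|\Lambda_{p+1}-\Lambda_p+\tfrac12\rho_pr_p\big|\le\tfrac14\rho_p\delta_p. \tag{3.5}
$$

Hence

$$
V_{p+1}\le\Lambda_p+\tfrac12\rho_p(\delta_p-r_p)\le\Lambda_p+\rho_p\max\{0,\delta_p-r_p\}\le V_p.
$$

Let call $j$ belong to stage $p$. Some $\sigma_i$ is still zero when it arrives, so $U_j\ge\Lambda_p$. Candidates only decrease as signs are fixed, and for the final signs their maximum is $\Lambda_p+\rho_p(\delta_p-r_p)$. The selected function $\phi_j$ is one of those final candidates. Therefore

$$
V_{p+1}\le U_j\le V_p,\qquad\phi_j\le\Lambda_p+\rho_p(\delta_p-r_p). \tag{3.6}
$$

In particular, $V_0\ge U_1\ge U_2\ge\dots\ge V_P$.

Summing geometric series gives

$$
\delta_p(c_P)\le\frac{r_p}7,\qquad\|c_P\|_\infty\le\frac2{7k},\qquad4\sum_{i\ge j}\|b_i\|^2\le37k\rho_p^2. \tag{3.7}
$$

The $b_i$ are orthogonal and heavy, so (3.4) gives

$$
\|y\|^2\le37k,\qquad y^TH^{-1}y\le0.037/k,\qquad\|H^{-1}y\|\le0.007/k. \tag{3.8}
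$$

(a) Write $x_j=(u_j,q_j)$. Maximizing over the family in (3.2) gives

$$
U_j(u_j)+y_j^Tx_j+\eta\|q_j\|\le F_j(x_j).
$$

For $i>j$, the span statement in Lemma 3.4 gives $b_i^Tx_j=0$. Also $\phi_i\le U_j$ and $V_P\le U_j$. Both claims follow.

(b) Each of these functions is at most $V_0(u)+(\sqrt{37k}+1)\|q\|$, and $V_0(u)=1+\|u\|_\infty$.

(c) The identity follows from $\nabla\Lambda_P=-H_1c_P$. By (3.7) and (3.8), $\|\bar x\|\le2/7+0.007$ and $\|\bar x\|_H^2\le(4/49+0.037)/k$.

(d) Evaluate (3.5) at $c_P$ and sum over stages $p,\dots,P-1$. By (3.7),

$$
\Lambda_P(c_P)\ge\Lambda_p(c_P)-\tfrac{15}{28}\cdot\tfrac{64}{63}\rho_pr_p\ge\Lambda_p(c_P)-0.55\rho_pr_p. \tag{3.9}
$$

For a call $j$ in stage $p$, (3.6) and (3.7) give $\phi_j(c_P)\le\Lambda_p(c_P)-\frac67\rho_pr_p$. Thus

$$
\phi_j(c_P)-\Lambda_P(c_P)\le-0.3\rho_pr_p=-0.075\rho_p^2/k.
$$

The $b_i$ are also orthogonal with respect to $H^{-1}$. Using (3.4), (3.7), and (3.8), we obtain

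$$
\begin{aligned}
\ell_j(\bar x)-\Lambda(\bar x)-\tfrac\gamma2
&=\phi_j(c_P)-\Lambda_P(c_P)+\Big(b_j+2\sum_{i>j}b_i-w_j\Big)^TH^{-1}y\\
&\le(-0.075+0.037+0.007)\rho_p^2/k\ \le\ -\gamma,
\end{aligned}
$$

where the last step uses $\rho_p^2\ge64\eta$.

For the quadratic piece, $\frac12\|\bar x\|^2\le0.045$. On the other hand, (3.8) and (3.9) with $p=0$ give $\Lambda(\bar x)-\gamma/2\ge0.8$.

(e) Write $\bar x=(c_P,\bar q)$. Since $\rho_P\le1/\sqrt k$, we have $\rho_P\|u-c_P\|_\infty\ge\eta\|u-c_P\|$. By (3.8), $\eta\|q\|\ge\eta\|q-\bar q\|-0.007\gamma$. Adding these inequalities gives the claim. ∎

### 3.4. The lower bound

An epoch uses up the heavy directions. We now show that all of them become available again at a smaller scale.

Let $B=20\sqrt k$. Call a finite convex function $h$ *ready* if it reproduces all answers given so far and

$$
h(x)\le0\ \text{ for }\|x\|\le B,\qquad h(x)\ge1+B\|x\|\ \text{ at every point returned so far}. \tag{3.10}
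$$

Before the first call, $h=0$ is ready.

**Lemma 3.6.** *Assume (3.4) and let $h$ be ready. The adversary can answer an epoch of calls so that a finite convex function $h_+$ reproduces all old and new answers, and:*

1. *The transform (2.1) of $h_+$, with $\bar x$ and $\Lambda$ from the epoch and $\tau=\eta^2=8^{-4P}$, is ready for the transformed answers.*
2. *The function $\max\{h_+,\Lambda\}$ also reproduces all answers, and its scaled proximal point at $0$ is $\bar x$.*

*Proof.* Let $\omega(x)=\frac12\|x\|^2$ for $\|x\|\le B$, and $\omega(x)=B\|x\|-B^2/2$ otherwise. Answer call $j$ using

$$
h_j=\max\{h,\omega,\ell_1,\dots,\ell_j\},
$$

and let $h_+$ be the last of these functions, starting from $h_0=\max\{h,\omega\}$. On the ball of radius $B$ we have $h_j=F_j$. There are three kinds of returned points.

- At an old point, $\omega$, $E$, and all $\ell_i$ are at most $h$, by (3.10) and Lemma 3.5(b).
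- If call $j$ returns a point of norm less than $B$, that point is a local minimizer of the proximal problem for $F_j$, and so equals $x_j$. There $E$ and all later $\ell_i$ are at most $h_j$, by Lemma 3.5(a).
- If call $j$ returns $x$ with $\|x\|\ge B$, then $h_j(x)\ge\omega(x)\ge10\sqrt k\|x\|\ge1+9\sqrt k\|x\|$. The same conclusion follows from Lemma 3.5(b).

By (3.1), $h_+$ reproduces all answers. Moreover, Lemma 3.5(e) shows that at every returned point

$$
h_+(x)\ge E(x)\ge\Lambda(x)+\gamma/4+\eta\|x-\bar x\|. \tag{3.11}
$$

Since $\gamma/4\ge\tau^2$ and $\eta\ge B\tau$, the transform satisfies the second condition in (3.10).

By Lemma 3.5(b) and (e), the affine functions $\ell_j$ and $\Lambda$ have gradients of norm at most $9\sqrt k$. Hence $h_+-\Lambda=F-\Lambda$ is $2B$-Lipschitz on the ball of radius $B$. For $\|x\|\le B$, the point $\bar x+\tau x$ lies in that ball, and Lemma 3.5(d) gives

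$$
(h_+-\Lambda)(\bar x+\tau x)\le-\frac\gamma2+2B^2\tau=-\frac\eta{2k}+800k\eta^2\le0.
$$

This proves the first claim.

By (3.1) and (3.11), $\max\{h_+,\Lambda\}$ reproduces all answers. It agrees with its affine minorant $\Lambda$ at $\bar x$, so $\nabla\Lambda=-H\bar x$ is a subgradient there. This is the optimality condition for (1.1) with $z=0$. ∎

**Proposition 3.7.** *Let $k\ge1$ and $D=D(k)\le n$. Suppose*

$$
\lambda_D\ge1000k^2\lambda_{n-k+1}\qquad\text{or}\qquad\lambda_k\ge1000k^2\lambda_{n-D+1}. \tag{3.12}
$$

*If $J\ge0$ is an integer and $\epsilon\le\frac12\,8^{-4J}$, then $N(H,\epsilon)>kJ$.*

*Proof.* The second condition is the first condition for $H^{-1}$, so by Lemma 2.2 we may assume the first. Restrict $H$ to the eigenvectors of its $D$ largest and $k$ smallest eigenvalues, and rescale so that (3.4) holds. Take $z=x_0=0$ and $R=0.35/\sqrt k$.

Consider an algorithm that makes $kJ$ calls, and write $J=MP+p$ with $0\le p<P$. Starting from $h=0$, run $M$ full epochs, changing variables after each by Lemma 3.6. Answer the remaining $kp$ calls in stages $0,\dots,p-1$ of one more epoch.

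Finish this last epoch without calls in two ways. In stage $p$, choose all signs $+1$ in the first and all signs $-1$ in the second. Lemma 3.6 gives two convex functions that reproduce all the answers.

By (3.7), their final centers $c_P$ differ by at least $\frac{12}7r_p$ in every coordinate. Since $\operatorname{tr}H_1=k$, the $H$-distance between the two solutions in the original variables is at least

$$
\tau^M\cdot\tfrac{12}7r_p\sqrt k\ \ge\ \frac{3\cdot8^{-4J}}{7\sqrt k}\ >\ 8^{-4J}R\ \ge\ 2\epsilon R.
$$

By Lemma 3.5(c), both solutions have $H$-norm at most $0.345/((1-\tau)\sqrt k)\le R$. Both functions are therefore admissible, and the algorithm fails on one of them. ∎

**Theorem 3.8.** *Let $\nu=\nu(H)\ge47$ and $\epsilon\le10^{-4}$. Then*

$$
N(H,\epsilon)\ge c\,\frac{\nu}{\log\nu}\log\frac1\epsilon .
$$

*If one of the intervals $[\lambda_n,2\lambda_n]$ and $[\lambda_1/2,\lambda_1]$ contains at least $\nu\log\nu$ eigenvalues, then*

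$$
N(H,\epsilon)\ge c\,\nu\log\frac1\epsilon .
$$

*Proof.* Since $10^{-4}<\frac12\,8^{-4}$, Proposition 3.7 gives $N(H,\epsilon)\ge ck\log(1/\epsilon)$ whenever (3.12) holds.

For the first claim, let $k$ be the largest integer with $D(k)+33k\le\nu$. It exists because $D(1)=8$, and maximality gives $k\ge c\nu/\log\nu$. Since $\nu\le n$, we may take $i=D$ and $i'=n-k+1$ in (1.2). This gives

$$
\sqrt{\lambda_D/\lambda_{n-k+1}}\ge\nu-D-k\ge32k,
$$

which implies the first condition in (3.12).

For the second claim, we have $\nu(H^{-1})=\nu(H)$, so by Lemma 2.2 it suffices to treat $[\lambda_n,2\lambda_n]$. Let $k=\lfloor\nu/47\rfloor$. Then $D(k)\le\nu\log\nu$, so $\lambda_{n-D+1}\le2\lambda_n$. Taking $i=k$ and $i'=n$ in (1.2) gives

$$
\lambda_k\ge(46k)^2\lambda_n\ge1000k^2\lambda_{n-D+1},
$$

which is the second condition in (3.12). ∎

## 4. Applications

We first evaluate the bounds for several classes of matrices. By the *cost per digit* we mean the order of $N(H,\epsilon)/\log(1/\epsilon)$ for $\epsilon\le\min\{1/\kappa,10^{-4}\}$. We then count the calls made by a complete run of the proximal Newton method.

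### 4.1. Hessians and their approximations

**Limited-memory BFGS.** With memory $L$, the matrix $H$ differs from a multiple of $I$ by a matrix of rank at most $2L$. Hence $\nu\le2L+1$, and the cost per digit is $O(L)$, uniformly in $h$, $n$, and $\kappa$.

This is sharp for $L\ge46$ and $n\ge CL\log L$. Starting from $I$, the secant pairs $(e_i,(L+1)^2e_i)$ for $i\le L$ produce $H=\operatorname{diag}((L+1)^2I_L,I_{n-L})$. Here $\nu=L+1$, and the second part of Theorem 3.8 applies.

**Power-law spectra.** Let $\lambda_i=i^{-\beta}$ with $\beta>0$ fixed. Minimizing in (1.2) shows that $\nu$ is of order $n^{\beta/(\beta+2)}$. A fixed fraction of the eigenvalues lies within a factor 2 of $\lambda_n$. For large $n$, the cost per digit is therefore $\Theta(n^{\beta/(\beta+2)})$. The general-purpose bounds of section 1.1 give $O(\min\{n,n^{\beta/2}\})$.

**Two large clusters.** Let $H=\operatorname{diag}(\kappa I_{n/2},I_{n/2})$ with $\sqrt\kappa\ge47$ and $n\ge C\sqrt\kappa\log\kappa$. The cost per digit is $\Theta(\sqrt\kappa)$. For this matrix the accelerated proximal gradient method is optimal, even among methods that may factor $H$ for free.

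**Logistic regression.** Let $\Gamma=\operatorname{tr}H/\lambda_n-n$, so that $\lambda_i/\lambda_n\le1+\Gamma/i$. Taking $i=\min\{n,\lfloor\Gamma^{1/3}\rfloor+1\}$ and $i'=n$ gives

$$
\nu\le1+2\Gamma^{1/3}.
$$

For the averaged logistic loss with unit feature vectors and a ridge term $\frac\mu2\|x\|^2$, $\mu\le1$, every Hessian has $\Gamma\le1/(4\mu)$. The cost per digit is $O(\mu^{-1/3})$, whereas the condition number gives $O(\mu^{-1/2})$.

### 4.2. The total cost of the proximal Newton method

Assume that $mI\preceq\nabla^2g\preceq L_1I$ and that $\nabla^2g$ is $L_2$-Lipschitz, with known positive constants. Let $x_{\rm opt}$ minimize $g+h$. Lee, Sun, and Saunders [11, section 3.2] show that an exact unit proximal Newton step from $x$ to $x^+$ satisfies

$$
\|x^+-x_{\rm opt}\|\le\frac{L_2}{2m}\|x-x_{\rm opt}\|^2. \tag{4.1}
$$

**Corollary 4.1.** *Suppose $\|x_0-x_{\rm opt}\|\le r_0:=m/(2L_2)$, and let $\epsilon\in(0,1)$. With subproblems solved by Algorithm 1, the proximal Newton method reaches distance $\epsilon r_0$ from $x_{\rm opt}$ in $S=\lceil\log_2\log_2(2/\epsilon)\rceil$ unit steps. The total number of calls is at most*

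$$
C\,\nu\big(\nabla^2g(x_{\rm opt})\big)\big(\log(2/\epsilon)+S\log(2L_1/m)\big).
$$

*Proof.* Let $\delta_s=2^{-2^s}$ and $r_s=m\delta_s/L_2$. Suppose $\|x_s-x_{\rm opt}\|\le r_s$, and let $H_s=\nabla^2g(x_s)$.

By (4.1), $\|x_s^+-x_{\rm opt}\|\le\delta_sr_s/2$. Hence $\|x_s^+-x_s\|_{H_s}\le R:=2\sqrt{L_1}\,r_s$. Run Algorithm 1 from $x_s$ with relative accuracy $\frac14\delta_s\sqrt{m/L_1}$. Its output $x_{s+1}$ is within Euclidean distance $\delta_sr_s/2$ of $x_s^+$, and so within $r_{s+1}$ of $x_{\rm opt}$. By induction, $\|x_S-x_{\rm opt}\|\le r_S\le\epsilon r_0$.

Since $\|H_s-\nabla^2g(x_{\rm opt})\|\le m/2$, corresponding eigenvalue ratios of these two matrices differ by a factor of at most 3. Thus $\nu(H_s)\le\sqrt3\,\nu(\nabla^2g(x_{\rm opt}))$. Now sum the bounds of Theorem 3.3, using $\sum_{s<S}\log(1/\delta_s)\le2\log(2/\epsilon)$. ∎

When $g$ is quadratic, minimizing $g+h$ is itself an instance of (1.1). So for $\nu\ge47$, Theorem 3.8 shows that no deterministic method can improve the coefficient of $\log(1/\epsilon)$ on this problem class by more than $O(\log\nu)$, even with complete knowledge of $g$.

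## 5. Conclusion

The number of unscaled proximal mappings needed for a scaled one is controlled by $\nu(H)$. Each outlying eigenvalue, large or small, adds $O(1)$ calls per digit, and the remaining eigenvalues contribute the square root of their condition number.

Three questions remain open:

1. The bounds differ by a factor $\log\nu$ for some spectra, the simplest being $\operatorname{diag}(k^2I_k,I_k)$.
2. We do not know whether the one-time cost $d\log\kappa$ in Theorem 3.3 is necessary, or whether the lower bound extends to randomized methods.
3. It would be useful to attain the call count of Algorithm 1 without computing centroids.

## Appendix A. Proof of Lemma 2.2

For the first part, apply (2.1) with $\bar x=x_0$ and a suitable $\tau$. Multiplying $H$ and $h$ by the same positive number preserves the solution and only rescales $t$. An orthogonal change of variables commutes with the unscaled proximal mapping.

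For the second part, take $z=x_0=0$ and let $p^\star=-Hx^\star$. The condition $p^\star\in\partial h(x^\star)$ is equivalent to $-H^{-1}p^\star\in\partial h^*(p^\star)$, so $p^\star=\operatorname{prox}_{h^*}^{H^{-1}}(0)$. The map $x\mapsto-Hx$ carries the $H$-norm to the $H^{-1}$-norm. If $x=\operatorname{prox}_{h/t}(v/t)$, then Moreau's decomposition gives $p:=\operatorname{prox}_{th^*}(v)=v-tx$, and $h^*(p)=p^Tx-h(x)$. Thus one call to either oracle simulates one call to the other.

For the third part, take $z=x_0=0$ and extend a function on the invariant subspace by $+\infty$. The solution is unchanged. A call at $v$ becomes a call at the orthogonal projection of $v$. Projecting the output onto the subspace does not increase its error in the $H$-norm. ∎
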